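# On the Near Equivalence of Trade-Off Curves and Minimax Risk in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision-recall and Lorenz curves bound the target risk of a learner trained on a source domain. Even when restricted to a function class, these bounds can exceed the best achievable risk by a power of the sample size $n$. We identify trade-off curves that determine this risk. For every convex family of source-target pairs, every finite hypothesis class and every bounded loss, the minimax excess risk agrees with a rate-distortion quantity that involves a single source observation, up to logarithmic factors in accuracy and sample size. For regression under covariate shift, this quantity is the diagonal of a sequence of Lorenz curves. We thereby determine the minimax risk of every bounded convex class, for every pair of marginals, within a factor $O(\log^2 n)$. For symmetric classes an explicit estimator reduces the factor to $O(\log n)$, which cannot be improved. The method also gives the minimax exponent for learning a distribution from a convex model under an arbitrary integral probability metric.

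**Keywords:** trade-off curve, domain adaptation, covariate shift, minimax risk, rate-distortion

## 1. Introduction

Predictors are often trained on one distribution and used on another. Domain adaptation theory bounds the resulting error through some measure of proximity between the two (Mansour et al., 2009; Ben-David et al., 2010). Siry et al. (2023) showed that precision-recall (PR), Lorenz and ROC curves carry the same information, and that a whole curve gives a sharper adaptation bound than a single divergence. They noted that their bound ignores the function class and is hard to estimate from samples, and they proposed restricting the Lorenz diagram to a class of functions. Behind this proposal lies a more basic question. Given a model, a source and a target, which notion of proximity *determines* the best achievable target risk?

Several similarity measures are known to be sharp in the worst case over all pairs that share a given value of the measure (Hanneke and Kpotufe, 2019; Kpotufe and Martinet, 2021; Pathak et al., 2022; Ma et al., 2023). For a given pair, answers are known in special situations. Without shift, local metric entropy gives the rate (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999; Neykov, 2023). When the target is a point mass, one estimates a linear functional, and a modulus of continuity gives the rate (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). General quadratic losses are understood for ellipsoids (Pathak et al., 2024) and for related quadratically defined sets (Juditsky and Nemirovski, 2018, 2020).

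The closest general result is that of Chen et al. (2024), which covers convex models and also allows interaction. Their lower and upper bounds on the sample size are the maximum and the product of two complexity measures, so they may differ polynomially.

In this work we give an answer for all convex problems, up to logarithmic factors. After the definitions of Section 2, Section 3 proves that the classical rate-distortion lower bound is always nearly attained (Theorem 5). Section 4 treats regression under covariate shift. The restricted Lorenz curve does not determine the risk, but it is the first term of a sequence of curves that does (Theorems 9 and 10), and these curves can be estimated from unlabeled data. Section 5 applies the method to generative modeling (Theorem 15).

The lower bounds are standard, and the contribution lies in the upper bounds. We borrow three ideas for them. Using the chain rule to find an uninformative observation goes back at least to Yang and Barron (1999). Conditioning on a good decision, possibly quantized, comes from Russo and Van Roy (2016) and Dong and Van Roy (2018). The estimator of §4.3 has the polyhedral form of Juditsky and Nemirovski (2020). To our knowledge, the repeated compression in §3.2 and the recursive choice of tests in §4.3 are new.

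## 2. Background on trade-off curves

We write $\mathrm{KL}$, $I$ and $H$ for relative entropy, mutual information and entropy, with natural logarithms. A *prior* is always finitely supported. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

### 2.1 Precision-recall and Lorenz curves

For distributions $P,Q$ on a space $\Omega$, the precision at slope $\lambda$ is $\alpha_\lambda=(\lambda P\wedge Q)(\Omega)$. The upper envelope of the Lorenz diagram is
$$\Lambda(t)=\sup\Big\{\int g\,dQ:\ 0\le g\le 1,\ \int g\,dP\le t\Big\}.$$
After a reflection, the duality theorem of Siry et al. (2023) reads $\Lambda(t)=\inf_{\lambda\ge0}(\lambda t+1-\alpha_\lambda)$. Their adaptation bound for the source and target risks of a hypothesis $h$ is
$$R_Q(h)\le \Lambda(R_P(h)). \tag{1}$$

### 2.2 Convex adaptation problems

**Definition 1.** A *convex adaptation problem* consists of a convex set $\Theta$ of pairs $\theta=(P_\theta,Q_\theta)$ of distributions on $\mathcal X\times\mathcal Y$, a finite class $\mathcal H$, and a loss with values in $[0,1]$. The $P_\theta$ are dominated by a common $\sigma$-finite measure. Let $R_\theta(h)$ be the expected loss of $h$ under $Q_\theta$, and set
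$$\mathcal E(\theta,h)=R_\theta(h)-\min_{h'\in\mathcal H}R_\theta(h'),\qquad M_n=\inf_{\hat h}\sup_{\theta\in\Theta}\mathbb E\,\mathcal E(\theta,\hat h).$$
The learner $\hat h$ may be randomized. It observes $Z^n=(Z_1,\dots,Z_n)$, drawn i.i.d. from $P_\theta$.

Examples include:

- covariate shift, with fixed marginals and any convex set of conditional label distributions;
- label shift, with fixed class proportions and convex sets of class-conditional distributions;
- the pairs whose PR curve lies above a prescribed one, since $\alpha_\lambda$ is concave in $(P,Q)$;
- ordinary learning, where $P_\theta=Q_\theta$.

We use the following standard form of the minimax theorem.

**Lemma 2.** *In a dominated model with finitely many decisions and a bounded loss, the minimax risk equals the supremum of the Bayes risks over all priors. The same holds for the regression problem of Section 4.*

*Proof.* See Appendix A. ∎

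### 2.3 Information-risk curves

**Definition 3.** For a prior $\pi$ and $\theta\sim\pi$, let $I_\pi=I(\theta;Z_1)$. This is the Jensen-Shannon divergence of the source distributions with weights $\pi$. The *information-risk curve* of $\pi$ is its distortion-rate function
$$D_\pi(\kappa)=\inf\{\mathbb E\,\mathcal E(\theta,h):\ I(\theta;h)\le\kappa\},$$
where the infimum runs over all channels from $\theta$ to $h$. For real $N>0$, set
$$\Gamma(N)=\sup_\pi D_\pi(N I_\pi).$$

The target enters only through $D_\pi$. The source enters only through $I_\pi$, which concerns one observation. Neither product measures nor learning algorithms appear in $\Gamma$.

## 3. Relationship between trade-off curves and minimax risk

### 3.1 Some intuition

A sample of size $n$ carries at most $nI_\pi$ nats about $\theta$, so $\Gamma(n)$ is a lower bound on the risk. For a fixed prior this bound can be poor, because the sample may spend its information on features that are irrelevant to the target. Convexity allows us to average such features away.

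Suppose a genie reveals a good hypothesis. This hint carries limited information, so some upcoming observation says little about it. At that time, replace $\theta$ by its conditional mean given the hint and the past. By convexity, this mean follows a legitimate prior, and that prior has small $I_\pi$. The definition of $\Gamma$ then supplies a hint that is almost as good and four times cheaper. After logarithmically many rounds, the learner can simulate the hint unaided.

### 3.2 Information-risk curves vs minimax risk

Fix a prior, and let $Z_1,Z_2,\dots$ be i.i.d. given $\theta$. A *hint at time $s$* is a finitely valued random variable $V$ generated from $(\theta,Z^s)$ and independent randomness. Its *cost* is $I(\theta;V\mid Z^s)$, which is at most $H(V\mid Z^s)$.

**Lemma 4.** *Let $V$ be a hint at time $s$ with cost at most $\kappa$, and let $m\ge1$ be an integer. There is a deterministic $s'\in\{s,\dots,s+m-1\}$ such that $I(V;Z_{s'+1}\mid Z^{s'})\le\kappa/m$.*

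*Proof.* By the chain rule, the $m$ terms sum to $I(V;Z_{s+1},\dots,Z_{s+m}\mid Z^s)$. Given $(\theta,Z^s)$, these observations are independent of $V$. Data processing therefore bounds the sum by $\kappa$. ∎

**Theorem 5.** *Consider a convex adaptation problem, and put $I_{\max}=\sup_\pi I_\pi$ and $B=\min(\log|\mathcal H|,\,nI_{\max})$. For all integers $n,r\ge1$,*
$$\Gamma(n)\ \le\ M_n\ \le\ r\,\Gamma\Big(\frac{n}{4r}\Big)+2^{-r}\sqrt B .$$

*Proof.* Every learner satisfies $I(\theta;\hat h)\le I(\theta;Z^n)\le nI_\pi$. Its Bayes risk is thus at least $D_\pi(nI_\pi)$, which proves the lower bound.

For the upper bound, Lemma 2 allows us to fix a prior. Put $N=n/(4r)$ and $m=\lceil n/r\rceil$. We construct $\mathcal H$-valued hints $h_0,\dots,h_r$ at times $0=s_0\le\dots\le s_r$, and denote their costs by $\kappa_i$. Let $h_0$ minimize $R_\theta$. It has zero excess risk, and $\kappa_0\le\log|\mathcal H|$.

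Given $h_i$, let $s=s_{i+1}$ be the time provided by Lemma 4, and set
$$W=Z^s,\qquad \xi=\mathbb E[\theta\mid h_i,W].$$
Convexity gives $\xi\in\Theta$. The conditional law $\pi_W$ of $\xi$ given $W$ is finitely supported, so it is a prior. The law of $Z_{s+1}$ given $(h_i,W)$ is $P_\xi$. Hence
$$\mathbb E\,I_{\pi_W}=I(h_i;Z_{s+1}\mid W)\le\min(\kappa_i/m,\ I_{\max}).$$

Using fresh randomness, draw $h_{i+1}$ from $\xi$ through a channel that attains $D_{\pi_W}(NI_{\pi_W})$. This is a compact finite-dimensional optimization problem whose data are measurable in $W$, so the channel can be chosen measurably. By data processing,
$$\kappa_{i+1}\le I(\xi;h_{i+1}\mid W)\le N\,\mathbb E\,I_{\pi_W}\le\tfrac14\min(\kappa_i,\,nI_{\max}).$$
Given $(h_i,W)$, the variables $\theta$ and $h_{i+1}$ are independent. Since $R_\theta(h)$ is affine in $\theta$,
$$\begin{aligned}
\mathbb E R_\theta(h_{i+1})=\mathbb E R_\xi(h_{i+1})
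&\le \mathbb E\min_h R_\xi(h)+\Gamma(N)\\
&\le \mathbb E R_\xi(h_i)+\Gamma(N)=\mathbb E R_\theta(h_i)+\Gamma(N).
\end{aligned}$$

After $r$ rounds we have
$$\mathbb E\,\mathcal E(\theta,h_r)\le r\Gamma(N),\qquad \kappa_r\le4^{-r}B,\qquad s_r\le r(m-1)\le n.$$
The learner draws $\hat h$ from the conditional law of $h_r$ given $Z^{s_r}$. The relative entropy between the laws of $(\theta,Z^{s_r},h_r)$ and $(\theta,Z^{s_r},\hat h)$ is exactly $\kappa_r$. As $0\le\mathcal E\le1$, Pinsker's inequality gives $\mathbb E\,\mathcal E(\theta,\hat h)\le r\Gamma(N)+\sqrt{\kappa_r/2}$. ∎

**Remark 6.**

1. The remainder is at most $1/n$ for some $r=O(\log n+\log\log|\mathcal H|)$. In particular, the gap between the two bounds grows only logarithmically with the number of bits that describe a hypothesis.
2. In classification under covariate shift with fixed marginals, the inputs carry no information about $\theta$. Thus $I_{\max}\le\log|\mathcal Y|$, and $r=\lceil\frac32\log_2 n\rceil$ leaves a remainder of at most $\sqrt{\log|\mathcal Y|}/n$. The gap then depends neither on the hypothesis class nor on the input space or the shift.

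## 4. Links with Lorenz curves

We now make $\Gamma$ geometric for the squared loss. In this section, $P$ and $Q$ are arbitrary source and target marginals on $\mathcal X$. They are known to the learner until §4.5. Let $\mathcal F$ be a nonempty convex set of measurable functions $\mathcal X\to[-\frac12,\frac12]$.

We observe i.i.d. pairs $Z_i=(X_i,Y_i)$ with $X_i\sim P$. Either $Y_i\in\{-1,1\}$ has conditional mean $f(X_i)$, or $Y_i$ is $f(X_i)$ plus standard Gaussian noise. With $\|\cdot\|_P$ and $\|\cdot\|_Q$ the two $L^2$ norms, the excess risk is $\mathcal E(f,h)=\|h-f\|_Q^2$ for $h\in L^2(Q)$. We define $M_n$ and $\Gamma$ accordingly.

Let $\nu_u$ be the law of a label with mean $u\in[-\frac12,\frac12]$. We use three properties of the noise.

- **(N1)** $\mathrm{KL}(\nu_u\|\nu_v)\le2(u-v)^2$.
- **(N2)** If $\mu,\mu'$ are mixtures of the $\nu_u$ with means $a,a'$, then $\mathrm{KL}(\mu\|\mu')\ge(a-a')^2/4$.
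- **(N3)** $\int e^{|y|}\,d\nu_u(y)\le4$.

The first and third are direct computations. The second follows from the Donsker-Varadhan formula, because $\mu'$ is sub-Gaussian with variance proxy $5/4$.

### 4.1 Lorenz curves of higher order

**Definition 7.** Let $\mathcal F(f_0,t)=\{f\in\mathcal F:\|f-f_0\|_P^2\le t\}$. For an integer $k\ge1$, the *Lorenz curve of order $k$* is
$$L_k(t)=\sup_{f_0\in\mathcal F}\ \inf_{\substack{\mathcal C\subset L^2(Q)\\ |\mathcal C|\le2^{k-1}}}\ \sup_{f\in\mathcal F(f_0,t)}\ \min_{g\in\mathcal C}\|f-g\|_Q^2 .$$
The *diagonal* of these curves at sample size $n$ is
$$\ell_j=L_{2^j}(2^j/n),\qquad 0\le j\le J=\lceil\log_2n\rceil.$$

Thus $L_k(t)$ is the target error that remains when $f$ is known within source error $t$ and $k-1$ further bits are revealed. For symmetric $\mathcal F$, the curve $L_1$ is within a factor 4 of
$$\sup\Big\{\int f^2dQ:\ f\in\mathcal F,\ \int f^2dP\le t\Big\},$$
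which is the Lorenz curve restricted to the class. When $\mathcal F$ contains all functions bounded by $\frac12$, it is within a factor 4 of $\Lambda$.

Shrinking toward $f_0$ by the factor $\sqrt a$ gives
$$L_k(at)\le aL_k(t)\qquad(a\ge1). \tag{2}$$
Since $\mathcal F(f_0,1)=\mathcal F$, it follows that $\sup_kL_k(k/n)\le2\max_j\ell_j$. Also, a subset of $\mathcal F(f_0,t)$ whose points are more than $2\sqrt{L_k(t)}$ apart in $L^2(Q)$ has at most $2^{k-1}$ elements.

**Lemma 8.** *Let $V$ be finitely valued and let $W$ be any random variable. Suppose that $\xi=\xi(V,W)$ and $\bar\xi=\bar\xi(W)$ take values in $\mathcal F$, with $\mathbb E\|\xi-\bar\xi\|_P^2\le t$ for some $t>0$. For every $k\ge1$, there are a finitely valued function $V'$ of $(V,W)$ and a function $\xi'$ of $(V',W)$ such that*
$$H(V'\mid W)\le(k+1)\log2,\qquad \mathbb E\|\xi-\xi'\|_Q^2\le8L_k(t).$$
*For $k=1$, one can take $V'$ constant and $\xi'=\bar\xi$.*

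*Proof.* Let $A=\max(1,\lceil\|\xi-\bar\xi\|_P^2/t\rceil)$. It is bounded, and $\mathbb EA\le2$. Comparing its law with the distribution $(2^{-a})_{a\ge1}$ gives $H(A)\le2\log2$.

By convexity, $g=\bar\xi+(\xi-\bar\xi)/\sqrt A$ lies in $\mathcal F(\bar\xi,t)$. Given $W$, it has finitely many possible values. A greedy net of these values at radius $2\sqrt{L_k(t)}$ has at most $2^{k-1}$ points. Let $g'$ be the net point nearest to $g$. Let $V'$ consist of $A$ and the index of $g'$, and put $\xi'=\bar\xi+\sqrt A\,(g'-\bar\xi)$. Then $\|\xi-\xi'\|_Q^2\le4AL_k(t)$, and both bounds follow.

For $k=1$, the set $\mathcal F(\bar\xi,t)$ has diameter at most $2\sqrt{L_1(t)}$, so we may take $g'=\bar\xi$. ∎

### 4.2 Lorenz curves vs minimax risk

**Theorem 9.** *For every convex class $\mathcal F$ as above, all $P,Q$ and all $n\ge1$,*
$$\frac1{256}\max_{j}\ell_j\ \le\ \Gamma(n)\ \le\ M_n\ \le\ 72\Big(\sum_{j=0}^J\sqrt{\ell_j}\Big)^2 .$$
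*Moreover, $\Gamma(n)\le192\max_j\ell_j$.*

*Proof.* **Lower bounds.** The inequality $\Gamma(n)\le M_n$ is proved as in Theorem 5. Fix $k$, let $t=k/(16n)$, and let $0<\rho^2<L_k(t)$. Some $\mathcal F(f_0,t)$ contains $K=2^{k-1}+1$ points that are more than $\rho$ apart in $L^2(Q)$. Let $\pi$ be uniform on them. Comparing with the law under $f_0$ and using (N1) gives $nI_\pi\le2nt=k/8$.

Suppose that $I(f;h)\le k/8$, and let $p$ be the probability that the point nearest to $h$ is $f$. Fano's inequality gives $\mathrm{kl}(p\,\|\,1/K)\le k/8$, where $\mathrm{kl}$ is the binary relative entropy. On the other hand, $\mathrm{kl}(\frac34\|1/K)>k/8$. Indeed, it exceeds $0.13$ for $k=1$, $0.36$ for $k=2$, and $\frac34(k-1)\log2-0.57$ for $k\ge3$.

Hence $p<\frac34$, and $\mathbb E\|h-f\|_Q^2\ge\rho^2/16$. By (2), $\Gamma(n)\ge L_k(k/n)/256$.

**Upper bound on $\Gamma$.** For any prior, (N2) gives $\mathbb E\|f-\mathbb Ef\|_P^2\le4I_\pi$. Apply Lemma 8 with $\xi=f$, $\bar\xi=\mathbb Ef$ and constant $W$.

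If $nI_\pi\le3$, the case $k=1$ gives $D_\pi(0)\le8L_1(12/n)\le96\ell_0$. Otherwise take $k=\lfloor nI_\pi\rfloor-1\ge2$. Then $H(V')\le nI_\pi$ and $4I_\pi\le8k/n$, so $D_\pi(nI_\pi)\le64L_k(k/n)$.

**Upper bound on $M_n$.** Fix a prior and positive weights $w_0,\dots,w_{J-1}$ with sum at most 1. We construct hints $V_J,\dots,V_0$ at times $0=s_J\le\dots\le s_0$, with $H(V_j\mid Z^{s_j})\le(2^j+1)\log2$. Write
$$\varepsilon_j=\mathbb E\big\|f-\mathbb E[f\mid V_j,Z^{s_j}]\big\|_Q^2.$$
Lemma 8, with $\xi=f$, $k=2^J$ and $t=2^J/n\ge1$, provides $V_J$ with $\varepsilon_J\le8\ell_J$.

Given $V_{j+1}$, apply Lemma 4 with $m=\lceil w_jn\rceil$ to obtain $s_j\le s_{j+1}+w_jn$. Set
$$W=Z^{s_j},\qquad \xi=\mathbb E[f\mid V_{j+1},W],\qquad \bar\xi=\mathbb E[f\mid W].$$
Both means lie in $\mathcal F$. The next input $X$ is independent of $(f,V_{j+1},W)$. Given $X$ and $W$, the next label has mean $\xi(X)$ with the hint and $\bar\xi(X)$ without it. Therefore (N2) yields
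$$\mathbb E\|\xi-\bar\xi\|_P^2\le4I(V_{j+1};Z_{s_j+1}\mid W)\le\frac{4(2^{j+1}+1)\log2}{w_jn}\le\frac{9\cdot2^j}{w_jn}.$$

Lemma 8 with $k=2^j$ now provides $V_j$ and $\xi'$. Since $\xi-\xi'$ is a function of $(V_{j+1},W)$, it is orthogonal in expectation to $f-\xi$. Using (2),
$$\varepsilon_j\le\mathbb E\|f-\xi'\|_Q^2=\mathbb E\|f-\xi\|_Q^2+\mathbb E\|\xi-\xi'\|_Q^2\le\varepsilon_{j+1}+72\,\ell_j/w_j .$$

The last hint $V_0$ is constant, and $s_0\le n$. The Bayes risk is therefore at most $8\ell_J+72\sum_{j<J}\ell_j/w_j$. The infimum of the sum over the weights is $(\sum_{j<J}\sqrt{\ell_j})^2$. Lemma 2 concludes the proof. ∎

The two bounds on $M_n$ differ by a factor $O(\log^2n)$ at most. They agree up to constants whenever $\ell_j$ decays geometrically on both sides of its maximum.

### 4.3 A refined bound

Suppose that $\mathcal F=-\mathcal F$, as for Hölder, Sobolev, Besov, kernel and $\ell^1$ balls. We then obtain a sharper bound, with an explicit estimator and without sample splitting. For a finite set $\mathcal G$ of test functions, define
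$$T(f')=\max_{g\in\mathcal G}\frac{\big|\frac1n\sum_ig(X_i)Y_i-\langle g,f'\rangle_P\big|}{\|g\|_P^2},$$
with $T=0$ if $\mathcal G$ is empty. This criterion is convex in $f'$. Let $\hat f\in\mathcal F$ satisfy $T(\hat f)\le\inf_{\mathcal F}T+1$.

**Theorem 10.** *Let $\mathcal F$ be convex and symmetric, and let $\rho>(\sum_{j=0}^J\ell_j)^{1/2}$. There is a finite set $\mathcal G$ such that, for all $f\in\mathcal F$ and $y\ge0$,*
$$\mathbb P\big(\|\hat f-f\|_Q>66(1+y)\rho\big)\le2e^{-2y}.$$
*Consequently,*
$$c\max_j\ell_j\ \le\ M_n\ \le\ C\sum_{j=0}^J\ell_j .$$

*Proof.* **Construction of the tests.** Put $t_j=2^j/n$. Choose $r_j>\sqrt{\ell_j}$ with $\sum_jr_j^2\le\rho^2$, and let $\rho_j^2=r_0^2+\dots+r_j^2$. We construct convex sets $\mathcal F=A_0\supset\dots\supset A_J$ such that
$$z\in A_j\ \text{ and }\ \|z\|_P^2\le t_j\quad\Longrightarrow\quad\|z\|_Q\le\rho_j. \tag{3}$$
This holds for $j=0$, because a ball containing $z$ and $-z$ has radius at least $\|z\|_Q$.

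Let $j\ge1$. Cover $\mathcal F(0,t_j)$ by $2^{2^j-1}$ balls of $L^2(Q)$ with radius $r_j$. Let $U_j$ consist of the unit vectors $\pm v/\|v\|_Q$, where $v$ runs over the nonzero centers. For $u\in U_j$, consider the convex set
$$B_u=\{z\in A_{j-1}:\langle z,u\rangle_Q>\rho_{j-1}\}.$$
By (3) at level $j-1$, its elements satisfy $\|z\|_P^2>t_{j-1}$. If $B_u$ is nonempty, let $g_u$ be the element of least norm in its $L^2(P)$ closure. Then $|g_u|\le\frac12$ holds $P$-almost everywhere, and
$$\|g_u\|_P^2\ge t_{j-1},\qquad \langle g_u,z\rangle_P\ge\|g_u\|_P^2\quad\text{for all }z\in B_u.$$
Let $\mathcal G_j$ be the set of these $g_u$, so that $|\mathcal G_j|\le2^{2^j}$. Define
$$A_j=\{z\in A_{j-1}:\ |\langle g,z\rangle_P|<\|g\|_P^2\ \text{ for all }g\in\mathcal G_j\}.$$
This set is convex and misses every $B_u$ with $u\in U_j$.

To check (3), take $z\in A_j$ with $\|z\|_P^2\le t_j$, and a center $v$ within $r_j$ of $z$. If $v=0$, then $\|z\|_Q\le r_j$. Otherwise, the component of $z$ along $v$ has length at most $\rho_{j-1}$, and the orthogonal component has length at most $r_j$. Hence $\|z\|_Q\le\rho_j$.

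Let $\mathcal G=\bigcup_j\mathcal G_j$. Since $t_J\ge1$, every $z\in A_J$ satisfies $\|z\|_Q\le\rho$.

**Analysis of the estimator.** Put $z=(\hat f-f)/(2T(f)+2)$. It lies in $\mathcal F$ by symmetry and convexity. For each $g\in\mathcal G$,
$$\frac{|\langle g,z\rangle_P|}{\|g\|_P^2}\le\frac{T(\hat f)+T(f)}{2T(f)+2}<1.$$
Thus $z\in A_J$, and $\|\hat f-f\|_Q\le2(T(f)+1)\rho$.

It remains to bound $T(f)$. For $|b|\le2$ we have $|bg|\le1$. Expanding the exponential and using (N3),
$$\mathbb Ee^{bg(X)Y}\le1+b\langle g,f\rangle_P+4b^2\|g\|_P^2 .$$
Let $x\ge1$. By Chernoff's bound with $b=\pm\frac18$, the term of $T(f)$ indexed by $g\in\mathcal G_j$ exceeds $x$ with probability at most
$$2e^{-xn\|g\|_P^2/16}\le2e^{-x2^j/32}.$$
Taking $x=32(1+y)$ and summing over the tests,
$$\mathbb P\big(T(f)>32(1+y)\big)\le2e^{-2y}\sum_{j\ge1}(2/e)^{2^j}\le2e^{-2y}.$$
This proves the tail bound, and integrating it bounds $M_n$. ∎

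### 4.4 Discussion

The next examples show that the higher orders, the logarithm and the convexity assumption are all needed.

**Proposition 11.** *Let $n\ge8$ be a power of two.*

1. *There are a symmetric convex class, a source and two targets that give the same curve $L_1$, while $M_n\ge1/16$ for one target and $M_n\le2/n$ for the other.*
2. *There are $P,Q$ and two symmetric convex classes that both have $\ell_j\asymp1/\log n$ for all $j$, while $M_n\asymp1$ for one class and $M_n\asymp1/\log n$ for the other.*
3. *For binary labels, there are $P,Q$ and a nonconvex class with $\ell_j=0$ for all $j$ and $M_n\ge1/32$.*

*Proof.* See Appendix B. ∎

By item 1, no bound of the form (1) can be tight in general, even with the restricted curve. By item 2, both ends of Theorem 10 are attained, and $M_n/\Gamma(n)$ can be of order $\log n$.

The ordinary PR curve controls all the $L_k$. Suppose that $\mathcal F$ is covered by $2^{k-1}$ balls of radius $\tau>0$ in the uniform norm. Then
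$$L_k(t)\le4\tau^2\Lambda(t/\tau^2)=4\inf_{\lambda\ge0}\big(\lambda t+(1-\alpha_\lambda)\tau^2\big). \tag{4}$$
To see this, move the centers into $\mathcal F(f_0,t)$. The residual $z$ then satisfies $|z|\le2\tau$ and $\|z\|_P^2\le4t$, and the definition of $\Lambda$ applies to $z^2/(4\tau^2)$. Compared with (1), the precision gap $1-\alpha_\lambda$ is discounted by $\tau^2$. This gives the worst-case rate for every prescribed PR curve.

**Corollary 12.** *Let $\mathcal F$ be the ball of radius $\frac12$ in the Hölder space of order $\beta>0$ on $[0,1]^d$, and let $\gamma=\beta/d$. Let $\Lambda_0:[0,\infty)\to[0,1]$ be concave and nondecreasing, with $\Lambda_0(1)=1$. Put $\psi_j=2^{-2\gamma j}\Lambda_0(2^{(1+2\gamma)j}/n)$. With constants depending only on $\beta$ and $d$,*
$$c\max_{j\le J}\psi_j\ \le\sup_{(P,Q):\,\Lambda\le\Lambda_0}M_n\ \le\ C\sum_{j\le J}\psi_j .$$

*Proof.* The class is covered by $2^{k-1}$ uniform balls of radius $Ck^{-\gamma}$ (Kolmogorov and Tikhomirov, 1959). The upper bound follows from (4) and Theorem 10.

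For the lower bound, let $k=2^j$. Disjoint bumps provide $k+1$ points on which $\mathcal F$ realizes all of $[-\tau,\tau]^{k+1}$, where $\tau=ck^{-\gamma}$ and $c\le1$. Let $u=\min(1,k^{1+2\gamma}/n)$. Give each of the first $k$ points mass $u/k$ under $P$ and $\Lambda_0(u)/k$ under $Q$, and put the remaining mass on the last point. Then $\Lambda$ is the broken line through $(0,0)$, $(u,\Lambda_0(u))$ and $(1,1)$, which lies below $\Lambda_0$.

The functions of the cube that vanish at the last point belong to $\mathcal F(0,k/n)$. The volume bound (5) of Appendix B gives $\ell_j\ge c\tau^2\Lambda_0(u)$, and Theorem 9 applies. ∎

For example, a density ratio bounded by $\lambda\in[1,n]$ corresponds to $\Lambda_0(t)=\min(1,\lambda t)$. The sum is then geometric, and the rate is $(\lambda/n)^{2\gamma/(2\gamma+1)}$, in line with the result of Ma et al. (2023) for kernel classes. Bound (1) gives only $\lambda n^{-2\gamma/(2\gamma+1)}$.

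### 4.5 Practical considerations

Unlabeled data can replace knowledge of the marginals. Suppose that we have $m$ source inputs, of which the first $n$ are labeled, and $m$ target inputs. Let $\hat P,\hat Q$ be the empirical measures and $\hat\ell_j$ the corresponding diagonal. Set
$$\delta=\sup_{f,g\in\mathcal F}\max\Big(\big|\|f-g\|_{\hat P}^2-\|f-g\|_P^2\big|,\ \big|\|f-g\|_{\hat Q}^2-\|f-g\|_Q^2\big|\Big).$$
In this subsection only, we assume that the data-dependent suprema and selections are measurable. This is automatic when $\mathcal X$ is countable.

**Proposition 13.** *We have $\hat\ell_j\le(1+n\delta)\ell_j+\delta$ and $\ell_j\le(1+n\delta)\hat\ell_j+\delta$. If $m\ge n^3$ and $\mathbb E\delta\le1/(n(J+1)^2)$, then a learner that knows only $\mathcal F$ and the data achieves*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_Q^2\le C\Big(\sum_j\sqrt{\ell_j}\Big)^2+\frac Cn .$$

*Proof.* Projecting onto the closure of $\mathcal F$ shows that the infimum in Definition 7 is unchanged if we require $\mathcal C\subset\mathcal F$. Hence $\hat L_k(t)\le L_k(t+\delta)+\delta$, and symmetrically. The first claim follows from (2).

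The learner runs an $\mathcal F$-valued estimator that is minimax for $(\hat P,\hat Q)$ within $1/n$. Given the unordered inputs, the labeled ones form a sample without replacement. Its law is within $n^2/m$ of an i.i.d. sample from $\hat P$ in total variation. The target risk is thus at most $\mathbb E\hat M_n+2/n+\mathbb E\delta$, where $\hat M_n$ is the minimax risk for $(\hat P,\hat Q)$. By Theorem 9 and the first claim,
$$\hat M_n\le144(1+n\delta)\Big(\sum_j\sqrt{\ell_j}\Big)^2+144(J+1)^2\delta .$$
Taking expectations concludes the proof. ∎

If $\mathcal F$ is totally bounded in the uniform norm, the required $m$ depends only on $\mathcal F$ and $n$. No density or density ratio is estimated. By contrast, the known rates for estimating the unrestricted PR curve rely on smooth densities (Sykes et al., 2025).

## 5. A link with integral probability metrics

Let $\mathcal P$ be a convex, dominated set of distributions. Let $\|\mu\|=\sup_{g\in\mathcal D}|\int g\,d\mu|$, where $\mathcal D$ is a uniformly bounded class of discriminators. Minimax rates for learning $P\in\mathcal P$ under this loss are known for specific smoothness classes (Uppal et al., 2019; Liang, 2021). The loss is not affine in $P$, but our argument survives at a subpolynomial cost.

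Let $E_k(t)$ be the supremum, over $P_0\in\mathcal P$, of the infimal radius of $2^{k-1}$ balls covering $\{P\in\mathcal P:\mathrm{KL}(P\|P_0)\le t\}$. Put $e_n=\sup_kE_k(k/n)$.

**Theorem 15.** *Suppose that $\mathcal P$ is covered by $2^{K-1}$ balls of radius $2e_n$, with $K\ge2$. Let $r=\lceil\sqrt{\log_2K}\,\rceil$. Given $n$ i.i.d. observations,*
$$\frac{e_n}{64}\ \le\ \inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\|\hat P-P\|\ \le\ 12\,r4^r e_n .$$
*If $\mathrm{KL}$ is bounded on $\mathcal P\times\mathcal P$, one can take $K=O(n)$, and the minimax risk is $e_n\,n^{o(1)}$.*

*Proof.* By convexity of $\mathrm{KL}$, shrinking toward $P_0$ by a factor $a\ge1$ gives $E_k(at)\le aE_k(t)$. The Fano argument of Theorem 9, with $t=k/(8n)$, bounds the risk below by $E_k(t)/8\ge E_k(k/n)/64$.

Lemma 8 has the following analogue. If $\mathbb E\,\mathrm{KL}(\xi\|\bar\xi)\le t$, take $A=\max(1,\lceil\mathrm{KL}(\xi\|\bar\xi)/t\rceil)$ and shrink by $A$ instead of $\sqrt A$. The same proof gives $H(V'\mid W)\le(k+1)\log2$ and $\mathbb E\|\xi-\xi'\|\le4E_k(t)$. For $k=1$, we may again take $\xi'=\bar\xi$.

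Fix a prior and let $k_i=2^{ri}$, so that $k_r\ge K$. For $i=r,\dots,0$, we construct hints $V_i$ with conditional entropy at most $(k_i+1)\log2$. We also construct estimates $\xi_i$, depending on $V_i$ and the observations so far, with errors $\varepsilon_i=\mathbb E\|P-\xi_i\|$. The assumed cover provides $V_r$ and $\xi_r$ with $\varepsilon_r\le2e_n$.

Given $V_{i+1}$, apply Lemma 4 with $m=\lceil n/r\rceil$, and let $W$ be the observations up to the resulting time. For $\xi=\mathbb E[P\mid V_{i+1},W]$ and $\bar\xi=\mathbb E[P\mid W]$, the conclusion of that lemma gives
$$\mathbb E\,\mathrm{KL}(\xi\|\bar\xi)\le r2^{r+1}k_i/n.$$
By Jensen's inequality, $\mathbb E\|\xi-\xi_{i+1}\|\le\varepsilon_{i+1}$, so $\mathbb E\|P-\xi\|\le2\varepsilon_{i+1}$. Quantizing $\xi$ with $k=k_i$ yields $V_i$ and $\xi_i$ with
$$\varepsilon_i\le2\varepsilon_{i+1}+8r2^re_n.$$

The final estimate $\xi_0$ lies in $\mathcal P$. It needs no hint and uses at most $n$ observations. Its error is at most $2^r(2+8r2^r)e_n$. Rounding it to a center of the assumed cover adds $2e_n$ and leaves finitely many decisions, so Lemma 2 applies.

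Finally, if $\mathrm{KL}\le b$ on $\mathcal P\times\mathcal P$ and $K\ge bn$, the sets covered in the definition of $E_K(K/n)$ are all equal to $\mathcal P$. This proves the last claim. ∎

## 6. Conclusion

For convex problems, the best achievable target risk can be read from a trade-off curve, up to logarithmic factors. In general this curve weighs information against target risk. For the squared loss it is equivalent to the diagonal of the higher-order Lorenz curves, which can be estimated from unlabeled data. The diagonal reduces to a modulus of continuity when the target is a point mass, and to local entropy when there is no shift. The classical theories are sharp up to constants in those two cases. The present one loses logarithms but covers every source and target.

Several questions remain open. We do not know whether the bound $\sum_j\ell_j$ holds without symmetry, whether the sample size in Theorem 5 must be reduced by the factor $r$, or whether the loss in Theorem 15 can be made polylogarithmic. Our results are also purely statistical, since the learners need not run in polynomial time.

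## Appendix A. Proof of Lemma 2

Let $\nu$ be a probability measure that dominates the laws of $Z^n$. In the regression problem, one can take the law corresponding to $f=0$.

With finitely many decisions, the randomized rules form a bounded, closed, convex set of simplex-valued functions in $L^2(\nu)$. In regression, clipping allows us to restrict to jointly measurable rules with $|\hat f(Z^n,x)|\le\frac12$. These form such a set in $L^2(\nu\otimes Q)$. In both cases the set of rules is weakly compact.

For each parameter, the risk is a convex function of the rule. It is norm continuous on this set, by dominated convergence along almost everywhere convergent subsequences. It is therefore weakly lower semicontinuous.

The minimax theorem of Fan (1953) allows one to exchange $\inf_x$ and $\sup_y$ when $x$ ranges over a compact convex set, $y$ ranges over a convex set, and the function is convex and lower semicontinuous in $x$ and concave in $y$. We apply it with $x$ the rule and $y$ the prior. ∎

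## Appendix B. Proof of Proposition 11

A Euclidean ball of radius $\rho$ in $\mathbb R^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. Hence, if $4^m$ such balls cover a cube of side $a$, then
$$\rho^2\ge ma^2/(32\pi e). \tag{5}$$

**Item 1.** Let $\mathcal X=\{0,\dots,n\}$, and let $P$ be uniform on $\{1,\dots,n\}$. Let $\mathcal F$ consist of the functions with $|f|\le\frac12$ and $f(0)=\int f\,dP$. For both $Q=P$ and $Q=\delta_0$, we have $L_1(t)=\min(t,\frac14)$. The upper bound follows from Jensen's inequality, and constant functions give the lower bound.

For $Q=\delta_0$, the average label has risk at most $2/n$. For $Q=P$, draw $f(1),\dots,f(n)$ independently and uniformly from $\{\pm\frac12\}$. Each point is unobserved with probability at least $\frac14$, so $M_n\ge\frac1{16}$.

**Item 2.** Let $P$ be uniform on $\{1,\dots,n\}$. Let $Q(i)=1/(ia_n)$, where $a_n=\sum_{i\le n}1/i$. Define
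$$\mathcal F_1=\{f:|f|\le\tfrac12\},\qquad \mathcal F_2=\{f\in\mathcal F_1:\|f\|_Q^2\le1/a_n\}.$$
As above, $M_n\ge\frac1{16}$ for $\mathcal F_1$. The zero estimator gives $M_n\le1/a_n$ for $\mathcal F_2$. In view of Theorem 9, it suffices to show that $L_k(k/n)\asymp1/a_n$ for both classes and all $k\le n$.

For the lower bound, consider the functions bounded by $\frac12$ and supported on $k/2<i\le k$. They form a cube of dimension $\lceil k/2\rceil$ inside $\mathcal F_2(0,k/n)$. Each coordinate has $Q$-mass at least $1/(ka_n)$. By (5), $L_k(k/n)\ge c/a_n$.

For the upper bound, use the coordinates $x_i=(f(i)-f_0(i))/\sqrt i$, in which $\sqrt{a_n}\|\cdot\|_Q$ is the Euclidean norm. The set $\mathcal F_1(f_0,k/n)$ lies in the ellipsoid with semi-axes $\sqrt{k/i}$. Put $m=\lceil k/3\rceil-1$ and $\rho^2=k/(m+1)\le3$. The coordinates beyond $m$ have total norm at most $\rho$. The first $m$ semi-axes are at least $\rho$, so a volume comparison covers the corresponding ellipsoid by at most
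$$3^m\prod_{i\le m}\sqrt{\frac{m+1}{i}}\le(3\sqrt e)^m\le2^{k-1}$$
balls of radius $\rho$. Hence $L_k(k/n)\le6/a_n$.

**Item 3.** Let $P$ be uniform on $\{1,\dots,n^2\}$, and let $Q=\delta_0$. The class consists of the zero function and of all $f$ with $f(0)=\frac12$ and $|f(i)|=\frac12$ for $i\ge1$.

Only two values of $f(0)$ occur, so $\ell_j=0$ for $j\ge1$. The two parts of the class are at squared $P$-distance $\frac14>\frac1n$, so $\ell_0=0$ as well.

Give each part prior mass $\frac12$, with independent uniform signs in the second. With probability at least $\frac12$, no input is repeated. On that event, the labels are independent uniform signs under both parts, and the posterior variance of $f(0)$ is $\frac1{16}$. Thus $M_n\ge\frac1{32}$. ∎
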